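# Critical Horizons for Mean-Field Games with Discounted and Average Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how patient the $N$ agents of a finite-state game with mean-field interaction may be before the mean-field equilibrium stops describing their approximate Nash equilibria. The data are Lipschitz, the transition probabilities are bounded below, and policies may depend on the whole observed past. If each agent sees its own state and the empirical distribution, the critical value of the horizon $H=1/(1-\beta)$ has order $\log^2N$. If each agent sees only its own state, the order is $N$.

When $H\to\infty$ at a smaller order, all equilibria with vanishing Nash error converge to the average-cost mean-field equilibrium. This assumes quadratic growth in the action, together with weak coupling or monotonicity. When $H$ has a larger order, and for the average cost, the best stationary outcome is a limit of such equilibria. This assumes that the mean-field equilibrium is inefficient and that the population dynamics contract under each fixed policy. For agents who see only their own state, it also assumes that the transitions depend on the mean field in a smooth and locally identifiable way.

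## 1. Introduction

This paper studies the range of validity of the mean-field approximation in discrete-time stochastic games with many patient agents. Mean-field games, introduced by Huang, Malhamé and Caines (2006) and by Lasry and Lions (2007), rest on the premise that one agent cannot affect the population. In a finite game an agent has a small effect at every step, and over a long horizon the others may notice it and react. We ask how long this takes.

The question is prompted by Anahtarci, Kariksiz and Saldi (2023). Under strong convexity and contraction conditions, they learn the stationary mean-field equilibrium for the discounted and the average cost. They then use it as an approximate Nash equilibrium for agents who observe only their own states. The two cost criteria behave alike in their analysis. That analysis does not say whether the finite game has other approximate equilibria, perhaps better ones, which the infinite-population model misses. Here the two criteria differ, and we locate the transition between them.

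Most earlier results go from the limit model to the finite game; see Saldi, Başar and Raginsky (2018), Więcek (2020), and Yardim, Goldman and He (2024). In the opposite direction, Lacker (2020) identifies the limits of closed-loop equilibria on a fixed horizon. For ergodic costs, Feleqi (2013) proves convergence for stationary own-state feedbacks, and Tangpi and Zhang (2026) treat open-loop controls. Doncel, Gast and Gaujal (2019) and Cardaliaguet and Rainer (2020) show that punishments can destroy convergence. In their examples a deviation is either visible exactly or inferred from the deviator's own path.

For repeated games, Green (1980), Sabourian (1990), and Al-Najjar and Smorodinsky (2001) show that noise prevents cooperation in a large population at a fixed discount factor. Pai, Roth and Ullman (2014) give quantitative versions for differentially private signals. The closest work is that of Sugaya and Wolitzky (2023, 2026), who let discounting and monitoring vary together. For exact equilibria of repeated games, they show that cooperation is impossible when the channel capacity per player is much smaller than the discount rate. If the only signal is a public count, this excludes cooperation on horizons well below $N/\log N$.

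An agent in a mean-field game, however, also sees its own noisy state. It knows the noise that it has added to the count, and it can cancel that noise later. We work with approximate equilibria, which are what mean-field learning algorithms deliver, and find the following critical horizons.

| An agent observes | Critical horizon $H_c(N)$ |
|---|---|
| its own past and the empirical distributions | $\log^2N$ |
| its own past only | $N$ |

The first line is the main result, and it has two halves.

- For $c_0\log^2N$ steps, no profile of policies allows a single agent to change the law of the empirical flow by more than $2N^{-1/9}$ in total variation (Theorem 1). The proof uses only the lower bound on the initial and transition probabilities.
- In $O(\log^2N)$ steps, the agents can cancel their noise so accurately that one anonymous deviator stands out (Proposition 1). This uses contraction of the population dynamics and some control over the state.

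For the second line, the main work is a protocol in which the agents pool their private evidence through the mean field itself in $O(N)$ steps (Proposition 2). It needs an identifiability condition.

Under the assumptions of Section 2, these estimates yield convergence to the mean-field equilibrium when $1\ll H\ll H_c(N)$ (Theorem 3) and a folk theorem when $H\gg H_c(N)$ (Theorem 4). The convergence theorem covers exact equilibria as a special case. The folk theorem constructs approximate equilibria only.

Section 2 gives the limit model and the assumptions, and Section 3 gives the finite game. Section 4 bounds the influence of one agent. Sections 5 and 6 treat horizons below and above the critical one. Section 7 concludes.

**Notation.** $\mathcal P(\mathsf E)$ is the set of probability measures on $\mathsf E$. Measures on a finite set are row vectors with norm $\|\cdot\|_1$, and $\langle\cdot,\cdot\rangle$ is the usual pairing. We write $\mathrm{TV}$ for total variation distance, with values in $[0,1]$. Constants $C$ may change from line to line and, unless stated otherwise, depend only on the model.

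## 2. Mean-Field Games and Stationary Policies

The state space $\mathsf X$ has $d\ge2$ elements. The action space $\mathsf A$ is a compact subset of a Euclidean space. The model consists of a transition probability $p(y|x,a,\mu)$, a one-stage cost $c(x,a,\mu)\ge0$, and an initial distribution $\eta_0$.

**Assumption 1.**

(a) There is $\lambda>0$ such that $p(y|x,a,\mu)\ge\lambda$ and $\eta_0(y)\ge\lambda$ for all arguments.

(b) The cost is Lipschitz in $(a,\mu)$, and
$$\|p(\cdot|x,a,\mu)-p(\cdot|x,a',\mu')\|_1\le K_a\|a-a'\|+K_\mu\|\mu-\mu'\|_1 .$$

A *stationary policy* is a map $\pi:\mathsf X\to\mathcal P(\mathsf A)$. Its transition matrix is $P_\pi(\mu)(x,y)=\int p(y|x,a,\mu)\,\pi(da|x)$.

**Definition 1.** A pair $(\pi_*,\mu_*)$ is an average-cost *mean-field equilibrium* if $\mu_*=\mu_*P_{\pi_*}(\mu_*)$ and there are $g_*\in\mathbb R$ and $h:\mathsf X\to\mathbb R$ such that
$$g_*+h(x)=\min_aF(x,a,\mu_*),\qquad F(x,a,\mu):=c(x,a,\mu)+\sum_yh(y)p(y|x,a,\mu),\tag{1}$$
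with $\pi_*(\cdot|x)$ concentrated on the minimizers.

For existence, see Więcek (2020). We fix one mean-field equilibrium throughout. Its cost is $g_*$.

The folk theorem uses a stability condition. Let
$$\theta:=\tfrac12\max_{x,a,x',a',\mu}\|p(\cdot|x,a,\mu)-p(\cdot|x',a',\mu)\|_1\le1-d\lambda .$$

**Assumption 2.** $\theta+K_\mu\le\kappa$ for some $\kappa\in(0,1)$.

This is automatic when $p$ does not depend on $\mu$. By Fact A in the appendix, it makes $\mu\mapsto\mu P_\pi(\mu)$ a $\kappa$-contraction for every $\pi$. Let $\mu_\pi$ be the fixed point, and put
$$g(\pi):=\sum_x\mu_\pi(x)\int c(x,a,\mu_\pi)\,\pi(da|x).$$

We call $\bar\pi$ *cost-minimal* if it minimizes $g$ among the policies $\pi$ with $\mu_\pi=\mu_{\bar\pi}$. We call it *socially optimal* if it minimizes $g$ among all stationary policies. A socially optimal policy is cost-minimal. One exists, because the measures $\mu_\pi\otimes\pi$ form a closed subset of the compact set $\mathcal P(\mathsf X\times\mathsf A)$.

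The convergence theorem uses the next condition. Let $\theta_*\le\theta$ be the largest total variation distance between two rows of $P_{\pi_*}(\mu)$, over all $\mu$. Put $G(x,a,\mu):=F(x,a,\mu)-F(x,a,\mu_*)$.

**Assumption 3.** The policy $\pi_*$ is deterministic, and for some $\rho>0$,
$$F(x,a,\mu_*)\ge g_*+h(x)+\tfrac\rho2\|a-\pi_*(x)\|^2 .$$
In addition, one of the following holds.

(a) *Weak coupling.* With $G_*(x,\mu):=G(x,\pi_*(x),\mu)$,
$$|G(x,a,\mu)-G_*(x,\mu)|\le L_a\|a-\pi_*(x)\|\,\|\mu-\mu_*\|_1,$$
$$|G_*(x,\mu)-G_*(x',\mu)|\le2L_x\|\mu-\mu_*\|_1,$$
and
$$\theta_*+K_\mu+\frac{2K_a}{\rho}\Big(L_a+\frac{K_aL_x}{1-\theta_*}\Big)<1.\tag{2}$$

(b) *Monotonicity.* $K_\mu=0$ and $c(x,a,\mu)=c'(x,a)+f(x,\mu)$, where $\langle f(\cdot,\mu)-f(\cdot,\mu'),\mu-\mu'\rangle\ge0$ for all $\mu,\mu'$.

**Remark 1.** Assumption 3 follows from the average-cost assumptions of Anahtarci, Kariksiz and Saldi (2023) whenever their contraction modulus $K_{H^{\rm av}}$ is below $1/2$. In their notation, take $K_\mu=K_1$, $K_a=\min(K_1,K_F)$, $L_a=K_F$ and $L_x=Q^{\rm av}_{\rm Lip}$. Since $\theta_*\le\min\{\beta^{\rm av},\frac{K_1}2(1+K_F/\rho)\}$, the left side of (2) is at most $2K_{H^{\rm av}}$.

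The last condition is needed only in the folk theorem for agents who see nothing but their own states. It says that their transitions carry information about the population.

**Assumption 4** (for a given $\bar\pi$). The map $\mu\mapsto p(y|x,a,\mu)$ has a derivative that is Lipschitz in $\mu$, uniformly in $(x,a,y)$. The derivative of $P_{\bar\pi}(\cdot)$ at $\mu_{\bar\pi}$ is injective on vectors with zero sum.

**Example 1.** Let $\mathsf X=\{0,1\}$ and $\mathsf A=[0,1]$, let $\eta_0$ be uniform, and let
$$p(1|x,a,\mu)=\frac{1+a+\mu(1)}4,\qquad c(x,a,\mu)=a^2+1-\mu(1).$$
Then $\theta=K_\mu=1/4$, $h=0$, $\rho=2$ and $L_a=L_x=0$, and all four assumptions hold. The equilibrium action is $0$, with cost $2/3$. The socially optimal action is $1/6$, with cost $23/36$.

## 3. Finite-Agent Game

Agent $i\in\{1,\dots,N\}$ has state $x_i(t)$ and action $a_i(t)$. The empirical distribution is $e_t=\frac1N\sum_i\delta_{x_i(t)}$. Initial states are independent with law $\eta_0$. Given the past and the current actions, the next states are independent with laws $p(\cdot|x_i(t),a_i(t),e_t)$.

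We compare two information structures.

- Under **local information**, agent $i$ chooses $a_i(t)$ using $x_i(0),\dots,x_i(t)$ and its own past actions.
- Under **mean-field sharing** (the term is from Arabneydi and Mahajan, 2014), it also uses $e_0,\dots,e_t$.

A policy $\sigma^i$ is a sequence of stochastic kernels from this information to $\mathsf A$. Agents randomize independently and may use different policies. For a profile $\boldsymbol\sigma$ and a horizon $H=1/(1-\beta)$, the cost of agent $i$ is
$$J_i^H(\boldsymbol\sigma)=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb E\,c(x_i(t),a_i(t),e_t).$$
The average cost is $J_i^\infty(\boldsymbol\sigma)=\limsup_T\frac1T\sum_{t<T}\mathbb E\,c(x_i(t),a_i(t),e_t)$.

**Definition 2.** A profile $\boldsymbol\sigma$ is an *$\varepsilon$-Nash equilibrium* if $J_i^H(\boldsymbol\sigma)\le J_i^H(\sigma',\boldsymbol\sigma^{-i})+\varepsilon$ for every $i$ and every policy $\sigma'$ allowed by the information structure.

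To measure the influence of an agent, we compare it with an *outsider*. This is an additional agent with the same initial law, dynamics, cost and type of information, who is not counted in $e_t$. Write $J^H_{\rm out}(\sigma';\boldsymbol\sigma)$ for its cost when it uses $\sigma'$ and the $N$ agents use $\boldsymbol\sigma$. The premise of mean-field theory is that a deviating agent fares as the outsider does.

## 4. Influence of a Single Agent

Only Assumption 1 is used in this section.

### 4.1 Mean-field sharing

We first prove a smoothness property of sums of independent paths. Encode $\xi=(\xi_0,\dots,\xi_{T-1})\in\mathsf X^T$ by the integer array $[\xi](t,x)=1_{\{\xi_t=x\}}$. Call a random path *noisy* if
$$\mathbb P(\xi_t=y\mid\xi_0,\dots,\xi_{t-1})\ge\lambda\quad\text{for all }t,y.$$
An *elementary move* is an array $v=1_{(t,x)}-1_{(t,y)}$ with $x\ne y$. Let $|s|_\circ$ be the distance from $s$ to $2\pi\mathbb Z$, and set
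$$m:=\lceil\sqrt T\rceil,\qquad\gamma:=(\lambda/10)^{2m}.$$
Since $\lambda\le1/d$, we have $1/\gamma\ge\max(400,dT)$.

The first lemma says that a noisy path cannot hold a linear statistic constant with accuracy better than $e^{-C\sqrt T}$. The square root is the source of the order $\log^2N$.

**Lemma 1.** Let $\xi$ be noisy. Let $\omega$ be a real array with $|\langle\omega,v\rangle|_\circ\ge1$ for some elementary move $v$. Then $|\mathbb E\,e^{\mathrm i\langle\omega,[\xi]\rangle}|\le1-4\gamma$.

*Proof.* Put
$$w_t=\max_{x,y}|\omega(t,x)-\omega(t,y)|_\circ,\qquad u_k=\min\Big(1,\sum_{km\le t<T}w_t\Big).$$
Then $u_0=1$ and $u_m=0$. Let $k\le m-1$ be the first index with $u_{k+1}\le u_k/10$, and write $u=u_k$. By minimality, $u\ge10^{-(m-1)}$.

Let $I$ be the set of times $t<T$ in $[km,(k+1)m)$. The $w_t$ sum to at least $0.9u$ on $I$, and to at most $0.1u$ after $I$.

There is a set $J\subset I$ with $0.45u\le\sum_{t\in J}w_t\le\pi$. Indeed, if some $w_t\ge0.45u$, take that single time. Otherwise add times until the sum first reaches $0.45u$.

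For $t\in I$, choose $x_t,y_t$ with $\omega(t,x_t)-\omega(t,y_t)\equiv w_t\pmod{2\pi}$. Consider the string $(y_t)_{t\in I}$ and the string obtained from it by substituting $x_t$ on $J$.

Condition on the path before $I$. Each of the two strings has conditional probability at least $\lambda^m$. However the two strings are continued, the resulting values of $\Theta=\langle\omega,[\xi]\rangle$ are at circular distance at least $0.35u$. With $\Theta'$ a conditionally independent copy, the squared modulus of the conditional mean of $e^{\mathrm i\Theta}$ is
$$\mathbb E\cos(\Theta-\Theta')\le1-2\lambda^{2m}\big(1-\cos(0.35u)\big)\le1-\tfrac23\lambda^{2m}(0.35u)^2\le1-8\gamma .$$
Take square roots and average over the path before $I$. ∎

To pass from this Fourier estimate to total variation, we use entropy to find many almost-periods of a sum. We then write an elementary move as a short combination of them. The argument is in the spirit of Croot and Sisask (2010) and of Bogolyubov's method in additive combinatorics.

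**Lemma 2.** Let $k=\lceil\gamma^{-10}\rceil$. Let $\xi^1,\dots,\xi^k$ be independent noisy paths, possibly with different laws, and let $S=\sum_j[\xi^j]$. Then $\mathrm{TV}(S,S+v)\le1/2$ for every elementary move $v$.

*Proof.* The sum $S$ takes at most $(k+1)^{dT}$ values. By Fact C, some $j$ has mutual information $I(\xi^j;S)\le dT\log(k+1)/k$. Put $S'=S-[\xi^j]$ and $\ell=\lceil\gamma^{-3}\rceil$, and define
$$A=\{\xi\in\mathsf X^T:\ \mathrm{TV}(S'+[\xi],S)\le1/(4\ell)\}.$$
The law of $S'+[\xi]$ is the conditional law of $S$ given $\xi^j=\xi$. Pinsker's and Markov's inequalities therefore give
$$\mathbb P(\xi^j\notin A)\le8\ell^2\,\frac{dT\log(k+1)}k\le352\,\gamma^3\log(1/\gamma)\le\gamma .$$

Let $\varphi_A$ be the characteristic function of $[\xi^j]$ conditioned on $\xi^j\in A$. Conditioning changes the characteristic function by at most $2\gamma$. By Lemma 1, $|\varphi_A(\omega)|\le1-2\gamma$ whenever $|\langle\omega,v\rangle|_\circ\ge1$.

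Let $U$ and $U'$ be independent, each a sum of $\ell$ independent arrays with this conditioned law. Since $U$ takes at most $(\ell+1)^{dT}$ values, $\mathbb P(U=U')\ge(\ell+1)^{-dT}$. Fourier inversion on the torus, with normalized measure, gives
$$\mathbb P(U-U'=v)-\tfrac12\mathbb P(U=U')=\int|\varphi_A(\omega)|^{2\ell}\big(\cos\langle\omega,v\rangle-\tfrac12\big)\,d\omega\ge-\tfrac32e^{-4\gamma\ell}.$$
Here we used that the integrand is nonnegative where $|\langle\omega,v\rangle|_\circ<1$. Moreover,
$$4\gamma\ell\ge4\gamma^{-2}>dT\log(\ell+1)+\log3.$$
Hence $\mathbb P(U-U'=v)>0$. So $v$ is a sum of $\ell$ differences $[\xi]-[\xi']$ with $\xi,\xi'\in A$.

The function $u\mapsto\mathrm{TV}(S',S'+u)$ is subadditive, and it is at most $1/(2\ell)$ on each of these differences. Thus $\mathrm{TV}(S',S'+v)\le1/2$. Adding the independent term $[\xi^j]$ cannot increase the distance. ∎

The policies depend on the empirical flow itself, so we will need a bound that holds at each point. Set $c_0:=(50\log(10/\lambda))^{-2}$.

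**Lemma 3.** Let $N$ be sufficiently large and $T\le c_0\log^2N$. Let $f$ be the probability mass function of the sum of the arrays of $N-1$ independent noisy paths. For every array $s$ and all $\xi,\xi'\in\mathsf X^T$,
$$f(s-[\xi])\le(1+N^{-1/9})\,f(s-[\xi'])+e^{-N^{1/5}}.$$

*Proof.* The choice of $c_0$ gives $k\le CN^{0.4}$. We can therefore form $n\ge\sqrt N$ disjoint groups of $k$ paths. Fix an elementary move $v$.

We extract a fair coin from each group, as in Mineka (1973). Let $f_1$ be the mass function of a group's sum, and put $f_2(s)=\min\{f_1(s),f_1(s+v)\}$. By Lemma 2, $f_2$ has mass at least $1/2$. Also $f_1(s)\ge\frac12f_2(s)+\frac12f_2(s-v)$. Thus, with probability at least $1/2$, the group's sum can be generated as a random array plus an independent fair $\{0,1\}$ multiple of $v$.

The number $B$ of groups with such a coin is at least $n/4$, except with probability $e^{-n/8}$. Given everything but the coins, the total sum is a fixed array plus $v$ times a $\mathrm{Bin}(B,1/2)$ variable.

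Let $b_j$ be the binomial probabilities. If $|j-B/2|\le B^{3/4}$, then $b_j/b_{j+1}=(j+1)/(B-j)\le1+CB^{-1/4}$. Otherwise $b_j\le e^{-2\sqrt B}$. Consequently,
$$f(s)\le(1+CN^{-1/8})f(s+v)+2e^{-N^{1/4}}\quad\text{for all }s.$$
Finally, $[\xi]-[\xi']$ is a sum of at most $T$ elementary moves. Iterating the last inequality proves the lemma. ∎

**Theorem 1.** Suppose Assumption 1 holds, and consider mean-field sharing. Let $N$ be sufficiently large and $T\le c_0\log^2N$. For any profile $\boldsymbol\sigma$, agent $i$ and policy $\sigma'$, the following laws on the first $T$ steps are within $2N^{-1/9}$ in total variation:

- the joint law of the flow and agent $i$'s states and actions under $(\sigma',\boldsymbol\sigma^{-i})$;
- the joint law of the flow under $\boldsymbol\sigma$ and the states and actions of an outsider using $\sigma'$.

*Proof.* Fix a possible flow $\mathbf e=(e_0,\dots,e_{T-1})$. Let $q_j^{\mathbf e}$ be the law of the states and actions of an isolated agent who uses $\sigma^j$, with $\mathbf e$ substituted into both its policy and its transition probability. Define $q'^{\,\mathbf e}$ in the same way from $\sigma'$. The state path is noisy under each of these laws.

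Multiply out the policy and transition kernels of the game. This shows that the law of the game, restricted to the event that the flow equals $\mathbf e$, is the restriction of $\bigotimes_jq_j^{\mathbf e}$ to $\{\sum_j[\xi^j]=N\mathbf e\}$.

Let $f^{\mathbf e}$ be the mass function of $\sum_{j\ne i}[\xi^j]$ under this product measure. The first law in the theorem is
$$f^{\mathbf e}(N\mathbf e-[\xi])\,q'^{\,\mathbf e}(\xi,d\mathbf a).$$
The second is $\mathbb P(\mathbf e)\,q'^{\,\mathbf e}(\xi,d\mathbf a)$, where
$$\mathbb P(\mathbf e)=\sum_{\xi'}q_i^{\mathbf e}(\xi')\,f^{\mathbf e}(N\mathbf e-[\xi']).$$
Averaging Lemma 3 over $\xi'$ gives
$$f^{\mathbf e}(N\mathbf e-[\xi])\le(1+N^{-1/9})\,\mathbb P(\mathbf e)+e^{-N^{1/5}}.$$
There are at most $(N+1)^{dT}$ flows. The distance is therefore at most $N^{-1/9}+(N+1)^{dT}e^{-N^{1/5}}\le2N^{-1/9}$. ∎

### 4.2 Cost of a deviation

We now state the consequence for costs, together with its counterpart for local information. The latter is an elementary relative entropy estimate, close in spirit to the bounds of Sugaya and Wolitzky (2023). Define
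$$\Delta_N(H):=\begin{cases}N^{-1/9}+\exp(-c_0\log^2N/H)&\text{under mean-field sharing},\\ N^{-1}+K_\mu\sqrt{H/N}&\text{under local information}.\end{cases}$$

**Theorem 2.** Under Assumption 1, for all $N$, finite $H$, $\boldsymbol\sigma$, $i$ and $\sigma'$,
$$|J_i^H(\sigma',\boldsymbol\sigma^{-i})-J^H_{\rm out}(\sigma';\boldsymbol\sigma)|\le C\Delta_N(H).$$

*Proof.* Under mean-field sharing, apply Theorem 1 with $T=\lfloor c_0\log^2N\rfloor$. The later steps have total weight $\beta^T\le e^{-T/H}$. Small values of $N$ are covered by enlarging $C$.

Under local information, fix a state $x^\circ$ and put
$$\hat e_t=\frac1N\Big(\delta_{x^\circ}+\sum_{j\ne i}\delta_{x_j(t)}\Big),$$
so that $\|\hat e_t-e_t\|_1\le2/N$. In both systems, replace $e_t$ by $\hat e_t$ in every transition probability and in the cost. The agents $j\ne i$ then evolve autonomously. Hence the deviator and the outsider have equal costs in the modified systems.

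The replacement changes a one-stage cost by at most $C/N$. The relative entropy between an agent's original and modified transition is at most $4K_\mu^2/(\lambda N^2)$. By the chain rule and Pinsker's inequality, each system is within $CK_\mu\sqrt{t/N}$ of its modification up to time $t$. The claim follows from $(1-\beta)\sum_t\beta^t\sqrt t\le\sqrt H$. ∎

## 5. Equilibria below the Critical Horizon

We apply Theorem 2 to a deviation to $\pi_*$.

**Theorem 3.** Suppose Assumptions 1 and 3 hold. Under either information structure, every $\varepsilon$-Nash equilibrium $\boldsymbol\sigma$ with finite horizon $H$ satisfies
$$(1-\beta)\sum_t\beta^t\,\mathbb E\Big[\|e_t-\mu_*\|_1^2+\frac1N\sum_i\|a_i(t)-\pi_*(x_i(t))\|^2\Big]\le C\Big(\varepsilon+\frac1H+\Delta_N(H)\Big).$$
The same bound holds for $|\frac1N\sum_iJ_i^H(\boldsymbol\sigma)-g_*|^2$.

*Proof.* Given the flow, an outsider who uses $\pi_*$ has state distribution $\nu_t$, where $\nu_0=\eta_0$ and $\nu_{t+1}=\nu_tP_{\pi_*}(e_t)$. Put
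$$R_t=\|e_t-\mu_*\|_1,\qquad S_t=\|e_t-\nu_t\|_1,\qquad D_t^2=\frac1N\sum_i\|a_i(t)-\pi_*(x_i(t))\|^2 .$$
Let $\zeta_t$ be the $\ell_1$ distance from $e_{t+1}$ to $\frac1N\sum_ip(\cdot|x_i(t),a_i(t),e_t)$. Conditional independence gives $\mathbb E\zeta_t^2\le d/N$. By Fact A,
$$R_{t+1}\le(\theta_*+K_\mu)R_t+K_aD_t+\zeta_t,\qquad S_{t+1}\le\theta_*S_t+K_aD_t+\zeta_t .$$

Let $R,S,D$ be the norms of these sequences for the norm $((1-\beta)\sum_t\beta^t\mathbb EY_t^2)^{1/2}$. Delaying a sequence by one step does not increase its norm. With $\delta=2/\sqrt H+\sqrt{d/N}$, we obtain
$$R\le\frac{K_aD+\delta}{1-\theta_*-K_\mu},\qquad S\le\frac{K_aD+\delta}{1-\theta_*}.\tag{3}$$

For any agent, replacing $c(x,a,e)$ by $F(x,a,e)-h(x)$ changes the discounted cost by at most $2\|h\|_\infty/H$. This follows by summation by parts. Assumption 3 then gives
$$\frac1N\sum_iJ_i^H(\boldsymbol\sigma)-J^H_{\rm out}(\pi_*;\boldsymbol\sigma)\ge\frac\rho2D^2-L_aRD+Q-\frac CH,\tag{4}$$
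where
$$Q=(1-\beta)\sum_t\beta^t\,\mathbb E\langle G_*(\cdot,e_t),e_t-\nu_t\rangle,$$
and $L_a=0$ in the monotone case. By the Nash property and Theorem 2, the left side of (4) is at most $\varepsilon+C\Delta_N(H)$.

Under weak coupling, $Q\ge-L_xRS$. Substitute (3) into (4). The coefficient of $D^2$ becomes
$$\frac\rho2-\frac{K_a}{1-\theta_*-K_\mu}\Big(L_a+\frac{K_aL_x}{1-\theta_*}\Big),$$
which is positive by (2). The remaining terms are at least $-C(\delta D+\delta^2)$.

Under monotonicity, $G_*(\cdot,e)=f(\cdot,e)-f(\cdot,\mu_*)$ and $\|\nu_t-\mu_*\|_1\le2\theta_*^t$. Hence $Q\ge-C/H$.

In both cases $D^2\le C(\varepsilon+\Delta_N(H)+\delta^2)$. Together with (3) and $1/N\le\Delta_N(H)$, this proves the first bound. The second follows because (1) and Lipschitz continuity put the mean cost within $C(D+R+1/H)$ of $g_*$. ∎

## 6. Equilibria above the Critical Horizon

In this section Assumptions 1 and 2 hold. We fix a cost-minimal policy $\bar\pi$ with $\bar g:=g(\bar\pi)<g_*$, and write $\bar\mu=\mu_{\bar\pi}$ and $\bar P=P_{\bar\pi}$.

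The agents will play $\bar\pi$, check from time to time whether anyone has exceeded a quota, and switch to $\pi_*$ if so. Periodic reviews and quotas go back to Radner (1985) and to Jackson and Sonnenschein (2007). The difficulty here is to perform the check in $O(H_c(N))$ steps, although no agent observes another agent's state.

### 6.1 Reviews

Fix $\varepsilon\in(0,1/4)$. The first lemma shows that one scalar quota is enough.

**Lemma 4.** There are $\phi,\bar h:\mathsf X\to\mathbb R$ such that $\langle\phi,\bar\mu\rangle=0$ and, for all $(x,a)$,
$$c(x,a,\bar\mu)+\phi(x)+\sum_y\bar h(y)p(y|x,a,\bar\mu)-\bar h(x)\ge\bar g-\varepsilon.\tag{5}$$

*Proof.* Integrate the left side against a probability measure on $\mathsf X\times\mathsf A$. Take the supremum over all $\bar h$ and all $\phi$ with $\langle\phi,\bar\mu\rangle=0$. The supremum is infinite unless the measure is $\bar\mu\otimes\pi$ with $\bar\mu=\bar\mu P_\pi(\bar\mu)$. In that case it equals $g(\pi)\ge\bar g$.

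The integral is continuous and affine in the measure and in $(\phi,\bar h)$, and $\mathcal P(\mathsf X\times\mathsf A)$ is compact and convex. The minimax theorem (Sion, 1958) therefore lets us exchange the minimum and the supremum. ∎

Time is divided into *epochs* of $M=\lceil1/\varepsilon\rceil$ blocks. Each block has three phases:

1. a warm-up of $b=\lceil\log N/\log(1/\kappa)\rceil$ steps;
2. a work phase of $T=\lceil KH_c(N)\rceil$ steps, where $K\ge1$ is chosen later;
3. an audit of at most $CH_c(N)$ steps.

At the start of an epoch, each agent erases its memory and is *cooperating*. An audit may switch it to *punishing* for the rest of the epoch. During warm-up and work, cooperating agents use $\bar\pi$ and punishing agents use $\pi_*$.

Agents who follow these rules are *honest*. We allow at most one deviator $i$, whose actions may depend on the entire past of the game. Let $\mathcal F_t$ be generated by all states up to time $t$ and all earlier actions.

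From now on, $C$ may depend on $\bar\pi$ and $\varepsilon$, but not on $K$ or $N$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with $K$ fixed. "With high probability" (w.h.p.) means with probability $1-O(N^{-3})$. All estimates are conditional on the history before the interval considered, and are uniform in that history and in the deviation. Put $\eta=N^{-0.49}$.

**Lemma 5.** Let $\pi$ be stationary and $s\in[0,1]$. Suppose that, from time $t_0$ on, each honest agent's action distribution is a mixture giving weight at least $1-s$ to $\pi(\cdot|x)$. Then w.h.p., for as long as this lasts and $t\le t_0+N^2$,
$$\|e_t-\mu_\pi\|_1\le\kappa^{t-t_0}\|e_{t_0}-\mu_\pi\|_1+\frac{2s+2\eta}{1-\kappa}.$$

*Proof.* The conditional mean of $e_{t+1}$ is within $2s+2/N$ of $e_tP_\pi(e_t)$. By Hoeffding's inequality and a union bound, w.h.p. each $e_{t+1}$ is within $\eta$ of its conditional mean. Now iterate the contraction. ∎

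For a work phase, define
$$z_j=\sum_{t\in\text{work}}\phi(x_j(t)),\qquad\mathcal C_j=\sum_{t\in\text{work}}c(x_j(t),a_j(t),e_t).$$
If there is no deviator, we set $z_i=0$.

**Lemma 6.** There is $r=C(\sqrt{T\log N}+T\eta)=o(T)$ such that the following hold w.h.p.

(a) If all honest agents cooperate in a block, then $|z_j|\le r$ and $|\mathcal C_j-\bar gT|\le r$ for every honest $j$. A deviator has $\mathcal C_i\ge(\bar g-\varepsilon)T-z_i-r$.

(b) If all honest agents punish in a block, a deviator has $\mathcal C_i\ge g_*T-r$.

*Proof.* In case (a), Lemma 5 gives $\|e_t-\bar\mu\|_1\le C\eta$ throughout the work phase. Replacing $e_t$ by $\bar\mu$ in all costs and conditional means therefore causes a total error of at most $CT\eta$.

For an honest agent, apply Fact B to $\bar P(\bar\mu)$. Up to this error and bounded end terms, it writes $z_j$ and $\mathcal C_j-\bar gT$ as sums of $T$ bounded martingale differences.

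For the deviator, sum (5) along its path. The terms in $\bar h$ telescope, up to the same kind of error and a martingale with bounded increments. Azuma's inequality and a union bound over agents prove (a). Part (b) follows in the same way from (1). ∎

An audit is *reliable* if, for all sufficiently large $K$ and then all sufficiently large $N$, the following holds in each epoch with probability at least $1-\varepsilon$.

- Without a deviator, all agents cooperate in every block.
- With a deviator, all but at most two blocks are of one of two kinds: all honest agents cooperate and $z_i\le2\varepsilon T$, or all honest agents punish.

Both audits need a little control over the state, which the inequality $\bar g<g_*$ provides. Suppose $p(\cdot|x,a,\bar\mu)$ were independent of $a$ for every $x$. Then $\bar\mu=\bar\mu P_{\pi_*}(\bar\mu)$, so $\bar\mu=\mu_*$. Integrating (1) would give $\bar g\ge g_*$, a contradiction. Hence there are states $x^\circ,y^\circ$ and actions $a^\pm$ such that
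$$V(\mu):=p(\cdot|x^\circ,a^+,\mu)-p(\cdot|x^\circ,a^-,\mu)$$
satisfies $V(\bar\mu)(y^\circ)=:2V_0>0$.

Fix $s\in(0,1)$ so small that $V(\mu)(y^\circ)\ge V_0$ on
$$\mathcal U=\{\mu:\|\mu-\bar\mu\|_1\le3s/(1-\kappa)\}.$$
Under Assumption 4, require also that the derivative of $\bar P$ be injective on zero-sum vectors throughout $\mathcal U$.

For $v\in[-1,1]$, let $\pi^v$ agree with $\bar\pi$ away from $x^\circ$, and put
$$\pi^v(\cdot|x^\circ)=(1-s)\bar\pi(\cdot|x^\circ)+s\Big(\frac{1+v}2\delta_{a^+}+\frac{1-v}2\delta_{a^-}\Big).$$
Its transition matrix $P^v$ satisfies
$$P^v(\mu)(x,\cdot)=P^0(\mu)(x,\cdot)+\frac{sv}2\,1_{\{x=x^\circ\}}V(\mu).\tag{6}$$

### 6.2 Audit for mean-field sharing

The sum $\sum_jz_j$ is public, but the fluctuations of the honest agents hide $z_i$. In the audit, each honest agent cancels its own contribution, using feedback at successively finer scales. This recalls the feedback coding scheme of Schalkwijk and Kailath (1966).

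Put $\alpha=s\lambda V_0/4$, $B=\lceil C_2\log N\rceil$ and $n=\lceil2B/\alpha\rceil$, where $C_2$ is a sufficiently large constant.

**Protocol 1.** There are stages $\ell=0,\dots,\lceil\log_2N\rceil$, each of $n$ steps. Stage $\ell$ has weight $w_\ell=2^{-\ell}r/(2B)$. Agent $j$ keeps a balance $Z_j$, initially equal to $z_j$.

1. At each step, a cooperating agent uses $\pi^{v}$, with $v=1$ if $Z_j<0$ and $v=-1$ otherwise.
2. It then adds $w_\ell u_j(t)$ to its balance, where
$$u_j(t)=1_{\{x_j(t+1)=y^\circ\}}-P^0(e_t)(x_j(t),y^\circ).$$
3. At the end, it switches to punishing if $Y:=\sum_{j=1}^NZ_j>\varepsilon T$.

Agents who are already punishing use $\pi_*$. The balance of a deviator is defined by the same formulas. Every agent can compute $Y$, because
$$\sum_jz_j=N\sum_{t\in\text{work}}\langle\phi,e_t\rangle,\qquad\sum_ju_j(t)=N\big(e_{t+1}-e_tP^0(e_t)\big)(y^\circ).$$

**Proposition 1.** Protocol 1 takes at most $C\log^2N$ steps and is reliable.

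*Proof.* The bound on the length is immediate. The test is public, so all honest agents switch together. Consider a block in which they cooperate. By Lemma 5, w.h.p. $e_t\in\mathcal U$ throughout the audit.

Write $v_j(t)$ for the sign chosen by an honest agent. By (6), when $e_t\in\mathcal U$,
$$\mathbb E[v_j(t)u_j(t)\mid\mathcal F_t]\ge\tfrac12sV_0\,1_{\{x_j(t)=x^\circ\}}.$$
The state $x^\circ$ has conditional probability at least $\lambda$ at each step. Apply Azuma's inequality to the sum of the $v_ju_j$ and to the number of visits to $x^\circ$. W.h.p., for every honest $j$ and every interval $I$ of the audit,
$$\sum_{t\in I}v_j(t)u_j(t)\ge2\alpha|I|-C\sqrt{|I|\log N}\ge\alpha|I|-(B-1).\tag{7}$$
The last inequality determines the choice of $C_2$.

We claim that if $|Z_j|\le2Bw_\ell$ at the start of stage $\ell$, then $|Z_j|\le Bw_\ell$ at its end. Count zero as positive. A step that preserves the sign of $Z_j$ decreases $|Z_j|$ by $w_\ell v_ju_j$. There are two cases.

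- The sign changes during the stage. Just after the last change, $|Z_j|\le w_\ell$. By (7), the final value is at most $Bw_\ell$.
- The sign never changes. By (7), the final value is at most $(2B-\alpha n+B-1)w_\ell\le Bw_\ell$.

This proves the claim. By Lemma 6, initially $|Z_j|\le r=2Bw_0$. Since $Bw_\ell=2Bw_{\ell+1}$, induction shows that every honest balance ends with $|Z_j|\le r/(2N)$.

Whatever the deviator does, its balance moves by at most $n\sum_\ell w_\ell\le3r/\alpha$. Hence w.h.p.
$$|Y-z_i|\le r/2+3r/\alpha=o(T).$$
Without a deviator, the test is passed. With a deviator, passing implies $z_i\le2\varepsilon T$, and failing is followed by punishment in all remaining blocks. ∎

### 6.3 Audit for local information

Suppose now that Assumption 4 holds for $\bar\pi$. We first construct private reports whose sum estimates $z_i$. A report is the agent's estimate of the population's average score, minus its own score.

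Since $\bar\mu$ is positive and $D\bar P(\bar\mu)$ is injective, there is a function $\psi(x,y)$ such that $\Psi(x,\mu):=\sum_y\psi(x,y)\bar P(\mu)(x,y)$ satisfies
$$\sum_x\bar\mu(x)\,D\Psi(x,\bar\mu)[u]=\langle\phi,u\rangle\quad\text{for all zero-sum }u.$$
By subtracting a function of $x$ from $\psi$, we also arrange that $\Psi(x,\bar\mu)=0$ for all $x$. Then
$$\Gamma(\mu):=\sum_x\mu(x)\big(\Psi(x,\mu)-\phi(x)\big)$$
vanishes at $\bar\mu$ together with its derivative.

Let $e_t'$ be the flow of a reference population of $N$ agents who all start the warm-up at $x^\circ$ and use $\bar\pi$. Put $m_N=\mathbb E\sum_{t\in\text{work}}\Gamma(e_t')$. The report of agent $j$ is
$$R_j=\sum_{t\in\text{work}}\big[\psi(x_j(t),x_j(t+1))-\phi(x_j(t))\big]-m_N .$$
Let $W$ be the sum of the honest agents' reports.

**Lemma 7.** Suppose all honest agents cooperate in a block. Then w.h.p. $|R_j|\le N^{0.55}$ for all honest $j$, and
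$$\mathbb E|W-z_i|\le C\sqrt{NT}+o(T).$$

*Proof.* During the work phase, $e_t$ and $e_t'$ are w.h.p. within $C\eta$ of $\bar\mu$. Hence $m_N=O(T\eta^2)$, and w.h.p. $\Psi(x,e_t)=O(\eta)$. Azuma's inequality and Lemma 6 give $R_j=O(N^{0.51})$ w.h.p. This proves the first claim.

Summing conditional means over the honest agents gives
$$W-z_i=N\Big(\sum_{t\in\text{work}}\Gamma(e_t)-m_N\Big)+\mathcal M+\mathcal E .$$
Here $\mathcal M$ is a martingale sum with variance at most $CNT$. The term $\mathcal E$ is zero without a deviator and equals $m_N-\sum_t\Psi(x_i(t),e_t)$ otherwise. Thus $\mathbb E|\mathcal E|=o(T)$.

Couple each honest agent's next state maximally with that of its reference copy, independently across agents. Let $n_t$ count the honest agents whose two states differ. Then $\|e_t-e_t'\|_1\le2(n_t+1)/N$, and so
$$\mathbb En_{t+1}\le\theta\,\mathbb En_t+K_\mu(\mathbb En_t+1).$$
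It follows that $\mathbb En_t\le C$ after the warm-up. Since $D\Gamma(\bar\mu)=0$,
$$N\,\mathbb E|\Gamma(e_t)-\Gamma(e_t')|\le C\eta\,(\mathbb En_t+1)+O(N^{-2})=o(1).$$

It remains to bound the variance of $\Sigma=N\sum_{t\in\text{work}}\Gamma(e_t')$, whose mean is $Nm_N$. Take two reference populations that differ in one agent. The same coupling leaves at most $\kappa^k$ differences in expectation after $k$ steps, and each difference changes $N\Gamma$ by at most $C$.

Therefore, changing one agent's state at time $t$ changes the conditional expectation of $\Sigma$, given the reference history up to $t$, by at most $C$. By the Efron–Stein inequality, each increment of this Doob martingale has conditional variance at most $CN$. Hence $\operatorname{Var}\Sigma\le CN(b+T)\le CNT$. ∎

We next show how the agents can average private numbers without communicating. Put
$$\mu^\circ=\bar\mu P^0(\bar\mu)\in\mathcal U,\qquad u^\circ=\tfrac s2\bar\mu(x^\circ)V(\bar\mu)\ne0.$$
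By injectivity at $\mu^\circ$, we can choose $\psi^\circ$ so that $\Psi^\circ(x,\mu):=\sum_y\psi^\circ(x,y)\bar P(\mu)(x,y)$ satisfies
$$\Psi^\circ(x,\mu^\circ)=0\ \text{ for all }x,\qquad\sum_x\mu^\circ(x)\,D\Psi^\circ(x,\mu^\circ)[u^\circ]=1.\tag{8}$$

A *broadcast* with inputs $|v_j|\le N^{-0.05}$ has $\lfloor N/(3b+2)\rfloor$ rounds. In each round, agent $j$ uses $\bar\pi$ for $3b$ steps, then $\pi^{v_j}$ for one step, and then $\bar\pi$ for one step. It records the value $Y_j$ of $\psi^\circ$ on this last transition. Its output $\hat v_j$ is the average of its records.

In the next lemma, sums run over honest agents, and $\bar v=\frac1N\sum_jv_j$.

**Lemma 8.** With probability $1-o(1)$,
$$\max_j|\hat v_j-\bar v|\le CN^{-0.05}|\bar v|+N^{-0.45},\qquad\Big|\frac1N\sum_j\hat v_j-\bar v\Big|\le C\bar v^2+N^{-0.9}.$$

*Proof.* Condition on the history at the start of a round, and count time from there. We use the principle that the bias of a stable mean-field system is of second order in its fluctuations (compare Gast, 2017).

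*Before the signal.* Define the zero-sum vector $\chi_t=\frac1N\sum_jv_j(\delta_{x_j(t)}-\bar\mu)$. For $t<3b$,
$$\mathbb E[e_{t+1}|\mathcal F_t]=e_t\bar P(e_t)+O(1/N),$$
$$\mathbb E[\chi_{t+1}|\mathcal F_t]=\chi_t\bar P(e_t)+\bar v\,\bar\mu\big(\bar P(e_t)-\bar P(\bar\mu)\big).$$
For $t\ge b$, Lemma 5 gives $\|e_t-\bar\mu\|_1=O(\eta)$ w.h.p. Hoeffding's inequality, Fact A and a Taylor expansion at $\bar\mu$ then give
$$\|\chi_{t+1}\|_1\le\kappa\|\chi_t\|_1+O(\eta)\quad\text{w.h.p.},$$
$$\|\mathbb Ee_{t+1}-\bar\mu\|_1\le\kappa\|\mathbb Ee_t-\bar\mu\|_1+O(\eta^2),$$
$$\|\mathrm{Law}(x_j(t+1))-\bar\mu\|_1\le\kappa\|\mathrm{Law}(x_j(t))-\bar\mu\|_1+O(\eta).$$
For $2b\le t\le 3b$, these three quantities are therefore $O(\eta)$ w.h.p., $O(\eta^2)$ and $O(\eta)$, respectively. Expanding the recursion for $\chi$ on this range gives
$$\|\mathbb E\chi_{t+1}\|_1\le\kappa\|\mathbb E\chi_t\|_1+O(\eta^2).$$
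So $\mathbb E\chi_\tau=O(\eta^2)$ at time $\tau=3b$.

*The signal.* By (6),
$$\mathbb E[e_{\tau+1}|\mathcal F_\tau]=e_\tau P^0(e_\tau)+\tfrac s2\big(\bar v\bar\mu(x^\circ)+\chi_\tau(x^\circ)\big)V(e_\tau)+O(1/N).$$
Expanding to first order in $e_\tau-\bar\mu$ and $\chi_\tau$ yields
$$e_{\tau+1}=\mu^\circ+\bar vu^\circ+\Xi,\qquad\Xi=O(\eta)\text{ w.h.p.},\qquad\mathbb E\,\Xi=O(\eta^2).\tag{9}$$

*The records.* The law of $x_j(\tau+1)$ is $\mu^\circ+O(N^{-0.05})$. By (8) and (9),
$$\mathbb EY_j=\mathbb E\Psi^\circ(x_j(\tau+1),e_{\tau+1})=\bar v+O(N^{-0.05}|\bar v|+\eta).$$
The records are bounded, and the number of rounds has order $N/\log N$. Azuma's inequality over the rounds and a union bound over agents give the first estimate.

For the second, put $\bar Y=\frac1N\sum_jY_j$ and $\Gamma^\circ(\mu)=\sum_x\mu(x)\Psi^\circ(x,\mu)$. Then $\mathbb E[\bar Y|\mathcal F_{\tau+1}]=\Gamma^\circ(e_{\tau+1})+O(1/N)$, and the conditional variance is $O(1/N)$. By (8), $\Gamma^\circ(\mu^\circ)=0$ and $D\Gamma^\circ(\mu^\circ)[u^\circ]=1$. Hence (9) gives
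$$\mathbb E\bar Y=\bar v+O(\bar v^2+\eta^2),\qquad\operatorname{Var}\bar Y=O(\eta^2).$$
The centered values of $\bar Y$ in successive rounds are martingale differences. Their average has variance $O(N^{-1.98}\log N)$, and Chebyshev's inequality finishes the proof. ∎

Two broadcasts let every agent estimate $W$. A third makes the agents agree on whether to punish, by a two-threshold rule of the kind used in graded agreement (Feldman and Micali, 1997).

**Protocol 2.** Every honest agent takes part, whether cooperating or punishing. Inputs are truncated to $[-N^{-0.05},N^{-0.05}]$. Each agent has a flag, which is down at the start of an epoch and, once raised, stays up until its end.

1. Broadcast $N^{-0.6}R_j$, obtaining $\hat v_j$.
2. Broadcast $N^{0.35}\hat v_j$. Let $\hat W_j$ be $N^{1.25}$ times the output. Raise the flag if $\hat W_j>\varepsilon T$.
3. Broadcast $N^{-0.05}$ if the flag is up, and $0$ otherwise. Let $\hat f_j$ be $N^{0.05}$ times the output. Raise the flag if $\hat f_j>1/3$. Switch to punishing if $\hat f_j>2/3$.

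**Proposition 2.** Under Assumption 4, Protocol 2 uses only local information, takes at most $3N$ steps, and is reliable.

*Proof.* Only reliability needs proof. By Lemma 7, a block in which all honest agents cooperate has $|W-z_i|>\varepsilon T/2$ with probability at most $C/(\varepsilon\sqrt K)+o(1)$. Take $K$ large and then $N$ large. With probability at least $1-\varepsilon$, the following hold throughout the epoch:

- Lemma 8 holds for every broadcast;
- every such block has $|W-z_i|\le\varepsilon T/2$ and $|R_j|\le N^{0.55}$ for all honest $j$.

Work on this event, and consider such a block. Then $W=O(N)$. The first broadcast has $\bar v=N^{-1.6}W=O(N^{-0.6})$. Its outputs satisfy $|\hat v_j|\le2N^{-0.45}$, and their sum divided by $N$ is $N^{-1.6}W+O(N^{-0.9})$.

So the inputs of the second broadcast are not truncated, and they have $\bar v=N^{-1.25}W+O(N^{-0.55})$. Each output is $N^{-1.25}W+O(N^{-0.3})$. Thus $\hat W_j=W+o(N)$ for all honest $j$.

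In every block, $\hat f_j=f+o(1)$, where $Nf$ is the number of honest flags up at the start of step 3. Without a deviator, no flag is ever raised and nobody punishes.

With a deviator, let $k$ be the first block whose audit makes some honest agent punish, with $k=M+1$ if there is none. In an earlier block, all honest agents cooperate and $f<0.7$. Some honest agent therefore had $\hat W_j\le\varepsilon T$, which gives $z_i\le2\varepsilon T$.

In block $k$ we have $f>0.6$, so all honest agents raise their flags. In block $k+1$ we then have $f=1-1/N$. All honest agents punish from block $k+2$ on. ∎

### 6.4 Approximate equilibria

We can now combine the reviews with the audits.

**Theorem 4.** Suppose Assumptions 1 and 2 hold, and let $\bar\pi$ be cost-minimal with $g(\bar\pi)<g_*$. Under local information, suppose also that Assumption 4 holds for $\bar\pi$.

For every $\varepsilon>0$ there are $K(\varepsilon)$ and $N(\varepsilon)$ with the following property. For each $N\ge N(\varepsilon)$, one symmetric profile is an $\varepsilon$-Nash equilibrium for every $H\ge K(\varepsilon)H_c(N)$ and for the average cost. Under this profile each agent's cost is within $\varepsilon$ of $g(\bar\pi)$, and the corresponding time average of $\mathbb E\|e_t-\mu_{\bar\pi}\|_1$ is at most $\varepsilon$.

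*Proof.* Use Protocol 1 or Protocol 2, according to the information structure. Take $K$ so large that the audit is reliable and a block lasts at most $(1+\varepsilon)T$ steps. Below, $C_1$ depends only on $\|c\|_\infty$.

Without a deviator, Lemma 6 and reliability show that each agent's expected cost per step in any epoch is within $C_1\varepsilon$ of $\bar g$. By Lemma 5, the epoch average of $\mathbb E\|e_t-\bar\mu\|_1$ is at most $C_1\varepsilon$.

Now consider a deviator. With probability at least $1-2\varepsilon$, it pays at least $(\bar g-4\varepsilon)T$ in each of at least $M-2$ work phases of the epoch. Indeed, Lemma 6(a) gives this when the others cooperate and $z_i\le2\varepsilon T$. Lemma 6(b) and $g_*>\bar g$ give it when they punish. Costs are nonnegative, so the deviator's expected cost per step in every epoch is at least $\bar g-C_1\varepsilon$.

These bounds pass directly to the average cost. If $H\ge2MT/\varepsilon$, the ratio of any two discount weights within an epoch is at least $1-\varepsilon$. Each discounted average is then within $C_1\varepsilon$ of a convex combination of epoch averages. Rescaling $\varepsilon$ completes the proof. ∎

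Theorems 3 and 4 together give the main conclusion. Recall that $H_c(N)=\log^2N$ under mean-field sharing and $H_c(N)=N$ under local information.

**Corollary 1.** Suppose Assumptions 1–3 hold, and let $\bar\pi$ be socially optimal with $g(\bar\pi)<g_*$. Under local information, suppose also that Assumption 4 holds for $\bar\pi$. Let $H_N\to\infty$.

(a) Suppose $H_N/H_c(N)\to0$. Then every sequence of $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$ converges to $(\pi_*,\mu_*)$ in the sense of Theorem 3, and its mean cost tends to $g_*$.

(b) Suppose $H_N/H_c(N)\to\infty$, or use the average cost. Then there are symmetric $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$ in which every agent's cost tends to $g(\bar\pi)$.

*Proof.* In case (a), $\Delta_N(H_N)\to0$, so Theorem 3 applies. In case (b), apply Theorem 4 with $\varepsilon$ tending to zero sufficiently slowly. ∎

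**Remark 2.** The order $\log^2N$ in Theorem 1 is optimal. If the distance there tended to zero for some $T_N\gg\log^2N$, the proof of Theorem 3 would give convergence for $\log^2N\ll H_N\ll T_N$. Corollary 1(b) rules this out in Example 1.

**Remark 3.** Some condition like Assumption 4 is necessary under local information. If $K_\mu=0$, then $\Delta_N(H)=1/N$, and Theorem 3 gives convergence however fast the finite horizons $H_N$ grow. Under mean-field sharing, Corollary 1 applies even when $K_\mu=0$.

## 7. Conclusion

Under the assumptions of Corollary 1, the mean-field equilibrium is the only limit of approximate Nash equilibria for horizons $1\ll H\ll H_c(N)$. For $H\gg H_c(N)$, and for the average cost, there are approximate equilibria that every agent prefers to it. Announcing the empirical distribution lowers $H_c(N)$ from $N$ to $\log^2N$.

The equilibria of Section 6 are approximate and are built from a known model. We have not determined the critical horizon for exact equilibria, the behavior when $H/H_c(N)$ has a positive finite limit, or whether these equilibria can be learned from samples.

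## Appendix

We list the standard facts used above, apart from the inequalities of Hoeffding, Azuma, Pinsker and Efron–Stein.

**Fact A** (Dobrushin). If any two rows of a stochastic matrix $P$ are within $\theta$ in total variation, then $\|uP\|_1\le\theta\|u\|_1$ for every zero-sum row vector $u$.

**Fact B** (Poisson equation). Suppose in addition that $\theta<1$ and $\mu P=\mu$. For every function $f$, the series $w=\sum_{k\ge0}(P^kf-\langle f,\mu\rangle)$ converges, and $f-\langle f,\mu\rangle=w-Pw$.

**Fact C.** If $\xi^1,\dots,\xi^k$ are independent and $S$ takes at most $L$ values, then $\sum_jI(\xi^j;S)\le I(\xi^1,\dots,\xi^k;S)\le\log L$.
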